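\documentclass[technote]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tK}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Price of Reduced Order in Linear Quadratic Consensus: An Exact Asymptotic Law for Linear Time-Invariant Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how closely a reduced-order distributed consensus controller can approach the centralized LQR optimum. The agents are identical, controllable and observable. They have at least one pole on the imaginary axis, all such poles are simple, and the other poles are stable. Each agent runs the same linear time-invariant controller, of any finite dimension, and is diffusively coupled to its neighbors through $r$ scalar signals. The controller must work on all undirected graphs whose nonzero Laplacian eigenvalues lie in $[1/\kappa,1]$. We prove that the best worst-case ratio of its cost to the centralized optimum is $(1+o(1))\coth(2\pi^2r/\ln\kappa)$ as $\kappa\to\infty$, uniformly in $r$. The leading term is the same for all such agents and weighting matrices. The lower bound follows from a Bode-type integral inequality for the network, and explicit controllers built from lead filters match it.
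\end{abstract}

\section{Introduction}

In power grids, vehicle formations and other multi-agent systems (MASs), a common objective has to be met through limited exchanges between neighbors. Consensus is the basic objective of this kind. For identical linear agents it is usually sought with the law
\begin{equation}\label{static}
u_i=-\mu K\sum_{j}a_{ij}(x_i-x_j),\quad i=1,\ldots,N,
\end{equation}
where $x_i$ and $u_i$ are the state and input of agent $i$, $a_{ij}$ are the edge weights, and $\mu>0$ is the coupling strength.

Nguyen \cite{Nguyen} used the dynamics along the edges to pursue three properties of (\ref{static}): global LQR optimality, independence of the graph, and low order. The order there is the rank of $K$, that is, the number of scalar signals that neighbors compare. This raises the question of how far the three properties are compatible when the performance index is fixed in advance.

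Global optimality is obtained in \cite{Nguyen,Movric} by fitting the index to the controller. For a prescribed index on the edge differences, the optimal controller needs all-to-all communication even for integrators \cite{Cao}. Suboptimal static gains are designed in \cite{Borrelli,Jiao}, without lower bounds for dynamic controllers. Truncated LQR gains are nearly optimal under uniform stabilizability and detectability \cite{Shin}, but the consensus index lacks uniform detectability. The limitations of dynamic feedback in \cite{TeglingDyn} concern the variance on lattices. To our knowledge, the best performance available at a given order has not been determined, even for integrators.

The first contribution of this paper is a lower bound for all linear time-invariant protocols that exchange $r$ signals diffusively. It holds for minimal agents whose non-decaying modes are simple imaginary poles, with at least one such pole. Stability for every Laplacian eigenvalue in $[1/\kappa,1]$ gives each signal a fixed budget in an integral over frequency. As a result, the worst-case cost is at least $(1-o(1))\coth(2\pi^2r/\ln\kappa)$ times the centralized optimum as $\kappa\to\infty$.

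The second contribution is a design that asymptotically attains this bound at every order. {\it Thus the price of reduced order obeys one law for all these agents. In particular, about $\frac{\ln\kappa}{4\pi^2}\ln\frac{\rho+1}{\rho-1}$ signals are necessary and sufficient to come within a fixed factor $\rho>1$ of the optimum.}

Several tools have classical origins. Competitive ratios were used for distributed LQR design, under limited model information, in \cite{Langbort}. The lower bound is in the spirit of the Bode--Fano limits on broadband matching \cite{Fano}. It uses the slit domain of gain margin theory \cite{Tannenbaum} and a condenser of the kind used in rational approximation \cite{Gonchar}. The designs use Newman's geometrically spaced nodes \cite{Newman}, ladders of lead filters \cite{Oustaloup}, and the reactance transformation of filter theory.

Section~\ref{s2} formulates the problem and states the main theorem. Section~\ref{s3} proves the lower bound. Section~\ref{s4} gives the matching designs and an example, and Section~\ref{s5} concludes.

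\section{Edge Cost and Design Equivalence}\label{s2}

\subsection{Preliminaries}

All graphs are connected, undirected and weighted. The Laplacian is $L=EE^T$, where $E$ is the weighted incidence matrix. For $\kappa>1$, let $\mathbb{G}_\kappa$ be the set of graphs, of any size, whose nonzero Laplacian eigenvalues lie in $[1/\kappa,1]$. Any other fixed upper limit can be absorbed into the state weight below.

We write $\jj=\sqrt{-1}$, $^*$ for the conjugate transpose, and $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the norm of a signal in $L_2[0,\infty)$ or of its Laplace transform in $H_2$. Throughout, $\xi=\sqrt\lambda$. Positive constants $c$ may change from line to line and never depend on $\kappa$ or $\lambda$. They are also independent of $r$ and of the protocol, except in Theorem~\ref{fixed}, where $r$ is fixed.

\subsection{Edge Cost and Reduced-Order Protocols}

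Consider the agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\quad x_i\in\mathbb{R}^n,\ u_i\in\mathbb{R}^m .
\end{equation}
With the edge state $z=(E^T\otimes I_n)x$, the performance index is
\begin{equation}\label{cost}
\mathcal{J}=\int_0^\infty\big(z^T(I\otimes Q)z+u^T(I\otimes R)u\big)dt,
\end{equation}
where $Q=C^TC$ and $R\succ0$. After a change of input we take $R=I_m$. We make two assumptions.
\begin{itemize}
\item[{\bf A1:}] $A$ has at least one eigenvalue on the imaginary axis, all such eigenvalues are algebraically simple, and the others have negative real parts.
\item[{\bf A2:}] $(A,B)$ is controllable and $(C,A)$ is observable.
\end{itemize}

A {\it protocol of order $r$} is a controller, common to all agents, of the form
\begin{equation}\label{protocol}
\begin{aligned}
\dot p_i&=A_cp_i+E_cx_i+B_c\zeta_i,\quad p_i(0)=0,\\
u_i&=C_cp_i+F_cx_i+D_c\zeta_i,\\
y_i&=Hx_i+H_cp_i\in\mathbb{R}^r,\quad \zeta_i=\textstyle\sum_ja_{ij}(y_i-y_j).
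\end{aligned}
\end{equation}
The dimension of $p_i$ is finite but unrestricted. The law (\ref{static}) is a protocol of order $\operatorname{rank}K$. We call a protocol {\it relative} if $E_c=0$ and $F_c=0$.

\begin{defi}
A protocol is {\it admissible} for $\mathbb{G}_\kappa$ if, on every graph in $\mathbb{G}_\kappa$,
\begin{itemize}
\item[(i)] the states $(x_i,p_i)$ reach consensus from all initial values, including nonzero $p_i(0)$;
\item[(ii)] $u\equiv0$ when all $x_i(0)$ are equal and all $p_i(0)=0$.
\end{itemize}
\end{defi}

Let $\mathcal{J}^\star$ be the minimum of (\ref{cost}) over all inputs, with the graph and the whole initial state known. Condition (ii) is needed for any bound $\mathcal{J}\le\rho\mathcal{J}^\star$, and relative protocols always satisfy it. The {\it price of order $r$} is
\begin{equation}
\rho_r^\star(\kappa)=\inf\ \sup_{\mathcal{G}\in\mathbb{G}_\kappa}\ \sup_{z(0)\neq0}\frac{\mathcal{J}}{\mathcal{J}^\star},
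\end{equation}
where the infimum is over the admissible protocols of order $r$. It is nonincreasing in $r$.

\subsection{Design Equivalence and Main Result}

An orthogonal diagonalization of $L$ splits the network and its cost into modes. The mode with eigenvalue $\lambda$ is a copy of (\ref{agent}), with initial state $x_0$ and cost
\[
J_\lambda=\lambda\|Cx\|^2+\|u\|^2 .
\]
Its closed-loop matrix, acting on $(x,p)$, is
\begin{equation}\label{pencil}
\bA(\lambda)=\bA_0+\lambda\begin{bmatrix}BD_c\\B_c\end{bmatrix}\begin{bmatrix}H&H_c\end{bmatrix},
\end{equation}
where the coefficient of $\lambda$ has rank at most $r$. For $\lambda>0$ the minimum of $J_\lambda$ is $x_0^TP(\lambda)x_0$, where $P(\lambda)\succ0$ solves
\[
A^TP+PA+\lambda Q-PBB^TP=0 .
\]
Let $\rho(\lambda)$ be the least number such that the protocol gives $J_\lambda\le\rho(\lambda)x_0^TP(\lambda)x_0$ for all $x_0$.

Every $\lambda\in[1/\kappa,1]$ is an eigenvalue of some graph in $\mathbb{G}_\kappa$. Hence condition (i) says that $\bA(\lambda)$ is Hurwitz on this interval, and the worst-case ratio of an admissible protocol is the supremum of $\rho(\lambda)$ over it.

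\begin{thm}\label{main}
Under A1 and A2, as $\kappa\to\infty$ and uniformly in $r\ge1$,
\begin{equation}\label{law}
\rho_r^\star(\kappa)=(1+o(1))\coth\chi,\qquad \chi\triangleq\frac{2\pi^2r}{\ln\kappa}.
\end{equation}
Relative protocols suffice for the upper bound.
\end{thm}

The proof occupies Sections~\ref{s3} and~\ref{s4}. Two special cases follow directly.

\begin{coro}\label{cor}
Under A1 and A2, as $\kappa\to\infty$:
\begin{itemize}
\item[(i)] for fixed $r$, $\rho_r^\star(\kappa)\sim\ln\kappa/(2\pi^2r)$;
\item[(ii)] for fixed $\rho>1$, the least $r$ with $\rho_r^\star(\kappa)\le\rho$ is asymptotic to $\frac{\ln\kappa}{4\pi^2}\ln\frac{\rho+1}{\rho-1}$.
\end{itemize}
\end{coro}

\begin{rem}
Under A1 and A2 a single static gain gives consensus on all connected graphs \cite{Tuna}. Corollary~\ref{cor} shows that no single protocol (\ref{protocol}) does so within a constant factor of the optimal cost. Assumption A1 is stronger than its counterpart in \cite{Nguyen}, which allows Jordan blocks. With such blocks, (\ref{static}) may even lose stability at small $\mu\lambda$, as it does for triple integrators \cite{TeglingScale}.
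\end{rem}

\subsection{Modes with Small Eigenvalues}

Let $\jj\omega_1,\ldots,\jj\omega_q$ be the imaginary eigenvalues of $A$. Choose right and left eigenvectors $v_l$ and $w_l^*$ with $w_l^*v_l=1$, so that $b_l=B^Tw_l$ is a unit vector. Take conjugate vectors for conjugate eigenvalues, and real vectors for the eigenvalue $0$. Put
\[
\sigma_l=|Cv_l|>0,\qquad P_0=\textstyle\sum_l\sigma_lw_lw_l^* .
\]
Then $P_0$ is real, $A^TP_0+P_0A=0$, and $\ker P_0$ is the stable subspace of $A$.

\begin{lem}\label{slow}
There is $P_1\succ0$ such that, with $M_\lambda=\xi P_0+\lambda P_1$, the following hold for $0<\lambda\le1$ and every real or complex trajectory with $J_\lambda<\infty$.
\begin{itemize}
\item[(i)] $\big|J_\lambda-x_0^*M_\lambda x_0-\|u+\xi B^TP_0x\|^2\big|\le c\xi J_\lambda$.
\item[(ii)] $M_\lambda\preceq(1+c\xi)P(\lambda)$ and $P(\lambda)\preceq(1+c\xi)M_\lambda$.
\item[(iii)] $\lambda\sum_l\sigma_l^2\|w_l^*x\|^2+\|u\|^2\le(1+c\xi)J_\lambda+c\lambda|x_0|^2$.
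\end{itemize}
\end{lem}

\begin{IEEEproof}
Observability, applied on each unit time interval, gives $\|x\|\le c(\|Cx\|+\|u\|)$. Hence $x(t)\to0$ and
\begin{equation}\label{cross}
\lambda\|x\|\|u\|\le c\xi J_\lambda .
\end{equation}
This bound also holds on every horizon of integer length.

By A1, the kernel of $Z\mapsto AZ+ZA^T$ is spanned by the matrices $v_lv_l^*$. So $A^TY+YA=S$ has a Hermitian solution whenever $S$ is Hermitian and $v_l^*Sv_l=0$ for all $l$.

This applies to $S=P_0BB^TP_0-Q$, because $B^TP_0v_l=\sigma_lb_l$. Let $P_1$ be a real symmetric solution. For nonzero $x_0\in\ker P_0$ we have $x_0^TP_1x_0=\|Ce^{At}x_0\|^2>0$. Adding a large multiple of $P_0$ therefore makes $P_1\succ0$. Now
\begin{multline*}
|u+\xi B^TP_0x|^2-\tfrac{d}{dt}x^*M_\lambda x\\
=\lambda|Cx|^2+|u|^2-2\lambda\re x^*P_1Bu .
\end{multline*}
Integration and (\ref{cross}) give (i), and hence the first part of (ii). For the second part, take $u=-\xi B^TP_0x$ and integrate over finite horizons. This gives $(1-c\xi)P(\lambda)\preceq M_\lambda$, which suffices for small $\lambda$. Compactness covers the other values.

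For (iii), take $S=\sum_l\sigma_l^2w_lw_l^*-Q$, integrate $\lambda\frac{d}{dt}x^*Yx$, and use (\ref{cross}).
\end{IEEEproof}

\section{Lower Bound for Reduced-Order Protocols}\label{s3}

At a fixed frequency, the closed-loop response is a rational function of $\lambda$ with at most $r$ poles. We first show how stability restricts these poles on average over frequency. We then bound the cost at each frequency in terms of them.

\subsection{An Integral Inequality}

Fix $0<\gamma<1$. Let $d(s,\lambda)$ be a complex polynomial, monic in $s$ and of degree at most $r$ in $\lambda$, such that
\begin{equation}\label{hurwitz}
d(s,\lambda)\ne0\quad\text{for }\re s\ge0,\ \lambda\in[\gamma,1].
\end{equation}
The map
\[
\lambda(t)=\frac{\gamma+t^2}{1+t^2}
\]
takes the upper half plane conformally onto the complement of $[\gamma,1]$ in the Riemann sphere. For $\re s\ge0$, the even polynomial $(1+t^2)^rd(s,\lambda(t))$ has degree $2r$ and no real zero. Let $t_1(s),\ldots,t_r(s)$ be its zeros in the upper half plane. For real $\nu$ define
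\begin{gather*}
\Delta(\nu)=\sqrt{(\nu^2+\gamma)(\nu^2+1)},\qquad t_0=\sqrt{\frac{\nu^2+\gamma}{\nu^2+1}},\\
G(\nu)=\sum_{i=1}^r\ln\left|\frac{t_i(\jj\nu)+\jj t_0}{t_i(\jj\nu)-\jj t_0}\right|\in(0,\infty].
\end{gather*}
Note that $\lambda(\jj t_0)=-\nu^2$.

\begin{lem}\label{bode}
Under (\ref{hurwitz}),
\begin{equation}\label{sumrule}
\int_{-\infty}^\infty\frac{G(\nu)}{\Delta(\nu)}\,d\nu\le\frac{\pi^2r}{\sqrt{1-\gamma}} .
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\mathcal{D}$ be the open right half plane without the slit $[\sqrt\gamma,1]$. For $s\in\mathcal{D}$, let $\tau(s)$ be the point of the upper half plane with $\lambda(\tau)=s^2$, and put
\[
\Phi(s)=\prod_{i=1}^r\frac{t_i(s)-\tau(s)}{t_i(s)+\tau(s)} .
\]
The symmetric polynomials of the $t_i(s)$ are holomorphic, since these zeros never reach the real line. Also $t_i(s)\to\jj$ as $s\to\infty$, since $d$ is monic. Thus $\Phi$ is holomorphic in $\mathcal{D}$. It is continuous up to the imaginary axis, infinity, and each side of the slit, and $|\Phi(\jj\nu)|=e^{-G(\nu)}$.

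On the two sides of the slit, $\tau$ takes opposite real values. The two values of $\Phi$ are therefore nonzero, with product $1$. As $s$ goes around the slit, $\tau$ runs once through the extended real line. Moving all $t_i$ along straight lines to $\jj$ deforms $\Phi$ there, without zeros or poles, into $((\jj-\tau)/(\jj+\tau))^r$. So the winding number of $\Phi$ around the slit is $\pm r$.

Put $\Lambda=\int_{\mathbb{R}}d\nu/\Delta$ and
\[
K_\gamma=\int_0^{\sqrt\gamma}\frac{ds}{\sqrt{(\gamma-s^2)(1-s^2)}}\le\frac{\pi}{2\sqrt{1-\gamma}} .
\]
The Schwarz--Christoffel integral $\int ds/\sqrt{(s^2-\gamma)(s^2-1)}$ maps the first quadrant onto a rectangle with sides $K_\gamma$ and $\Lambda/2$. Reflection and exponentiation give a conformal map of $\mathcal{D}$ onto an annulus with radii $1$ and $e^g$, where $g=2\pi K_\gamma/\Lambda$. The two sides of the slit go to conjugate points of the inner circle. Normalized length on the outer circle corresponds to $d\nu/(\Lambda\Delta)$.

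The mean of $\ln|\Phi|$ over the circle of radius $e^a$ is convex in $a$. It is zero at $a=0$, and by the argument principle its initial slope is $\pm r$. Hence it is at least $-ra$. Since $\ln|\Phi|$ is bounded above, Fatou's lemma extends this bound to $a=g$. Therefore $\int G\,d\nu/\Delta\le rg\Lambda=2\pi K_\gamma r$.
\end{IEEEproof}

\subsection{The Cost at One Frequency}

For $t_0>0$, let $\bE$ denote the mean with respect to the probability measure $2t_0\,dt/(\pi(t^2+t_0^2))$ on $(0,\infty)$.

\begin{lem}\label{odd}
Let $f$ be an odd rational function that is bounded on $\mathbb{R}$. Let $\mathcal{B}$ be a finite Blaschke product of the upper half plane such that $\mathcal{B}f$ has no poles there. Suppose that $|\mathcal{B}(\jj t_0)|=e^{-G}$ with $0<G<\infty$, and that $f(\jj t_0)$ is real with $|f(\jj t_0)|\ge1$. Then
\[
\bE|f-1|^2\ge h(G)\triangleq2(\coth2G-1).
\]
\end{lem}

\begin{IEEEproof}
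Replacing $f(t)$ and $\mathcal{B}(t)$ by $\overline{f(\bar t)}$ and $\overline{\mathcal{B}(-\bar t)}$ changes the sign of $f(\jj t_0)$ and preserves both sides of the inequality. So assume $f(\jj t_0)\ge1$. Put $\phi=e^{-G}$, normalize $\mathcal{B}(\jj t_0)=\phi$, and define
\[
\Psi(t)=\mathcal{B}(t)\big(t/(\jj t_0)\big)^{-2\jj G/\pi}
\]
with the principal branch. For $t>0$ let $\Psi_\pm=\Psi(\pm t)$. Then $|\Psi_+|=\phi$ and $|\Psi_-|=1/\phi$.

The functions $\Psi$, $\Psi f$ and $\Psi(t)\overline{\Psi(-\bar t)}$ are bounded and holomorphic in the upper half plane. Poisson's formula at $\jj t_0$ gives, respectively,
\begin{gather*}
\bE(\Psi_++\Psi_-)=2\phi,\qquad \bE[(\Psi_+-\Psi_-)f]=2\phi f(\jj t_0),\\
\re\bE[\Psi_+\overline{\Psi_-}]=\phi^2 .
\end{gather*}
The first identity shows that $\re\bE(\Psi_+-\Psi_-)=2\re\bE\Psi_+-2\phi\le0$. With the second, this gives
\[
\re\bE[(\Psi_+-\Psi_-)(f-1)]\ge2\phi .
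\]
The third gives $\bE|\Psi_+-\Psi_-|^2=\phi^{-2}-\phi^2$. By the Cauchy--Schwarz inequality, $\bE|f-1|^2\ge4\phi^4/(1-\phi^4)=h(G)$.
\end{IEEEproof}

\subsection{The Lower Bound}

We shall use the elementary inequality
\begin{equation}\label{cothscale}
\coth(a\chi)\le a^{-1}\coth\chi\quad(0<a\le1,\ \chi>0).
\end{equation}
It shows that multiplying $\chi$ by $1+o(1)$ multiplies $\coth\chi$ by $1+o(1)$, uniformly in $\chi$.

\begin{thm}\label{lower}
Under A1 and A2, $\rho_r^\star(\kappa)\ge(1-o(1))\coth\chi$ as $\kappa\to\infty$, uniformly in $r\ge1$.
\end{thm}

\begin{IEEEproof}
{\it Step 1: reduction to one scalar signal.} Take an admissible protocol with worst-case ratio $\rho$. Start a mode from $x_0=v_1$, and put $\eta(t)=e^{-\jj\omega_1t}w_1^*x(t)$. Then $\eta(0)=1$ and $|\dot\eta|\le|u|$. For $\lambda\in[1/\kappa,1]$, parts (ii) and (iii) of Lemma~\ref{slow} give
\[
\sigma_1^2\lambda\|\eta\|^2+\|\dot\eta\|^2\le(1+c\xi)\rho\,\sigma_1\xi .
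\]
For $\lambda=0$, admissibility gives $\eta\equiv1$.

Let $\hat\eta(s,\lambda)$ be the Laplace transform of $\eta$. Set $\lambda_0=1/\ln\kappa$, $a=\sigma_1\sqrt{\lambda_0}$ and $\gamma=1/(\kappa\lambda_0)$, and define
\[
X(s,\lambda)=a\hat\eta(as,\lambda_0\lambda),\qquad U=sX-1 .
\]
By (\ref{pencil}), all minors of $sI-\bA(\lambda)$ have degree at most $r$ in $\lambda$. Hence $X$ is a quotient of polynomials of degree at most $r$ in $\lambda$, whose denominator $d$ is monic in $s$ and satisfies (\ref{hurwitz}). The numerator of $U$ vanishes at $\lambda=0$. On $[\gamma,1]$ we have $\lambda\|X\|^2+\|U\|^2\le\rho'\xi$, where $\rho'=(1+c\sqrt{\lambda_0})\rho$. Since $2\re\langle X,U\rangle=-1$, the function $W=\xi X+U$ satisfies
\begin{equation}\label{regret}
\|W\|^2\le(\rho'-1)\xi,\qquad\lambda\in[\gamma,1].
\end{equation}

{\it Step 2: averaging over the modes.} Let $d\varpi=d\lambda/(\pi\sqrt{(\lambda-\gamma)(1-\lambda)})$ on $[\gamma,1]$, and take $t_0$ as in the definition of $G(\nu)$. The substitution $\lambda=\lambda(t)$ turns the measure defining $\bE$ into $\Delta\,d\varpi/(\lambda+\nu^2)$. In particular $\int d\varpi/(\lambda+\nu^2)=1/\Delta$, so $\Lambda=\pi\int d\varpi/\xi$. Put
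\[
e(\nu)=\Delta(\nu)\int|W(\jj\nu,\lambda)|^2\frac{d\varpi}{\lambda}.
\]
Parseval's identity and (\ref{regret}) give
\begin{equation}\label{avg}
\int_{\mathbb{R}}\frac{e(\nu)}{\Delta(\nu)}d\nu\le2(\rho'-1)\Lambda .
\end{equation}

{\it Step 3: one frequency.} Fix $s=\jj\nu\ne0$ with $G(\nu)<\infty$, and let $\psi=\lambda X-sU$. Since $sX-U=1$, we have $\psi-\xi=(\xi-s)W$. Therefore
\[
e(\nu)=\bE|\psi/\xi-1|^2 .
\]
The function $\psi/\lambda=X-sU/\lambda$ has denominator $d$ and a numerator of degree at most $r$ in $\lambda$. Its value at $\lambda=s^2$ is $1/s$. Thus
\[
f(t)=\frac{t}{1+t^2}\,\frac{\psi}{\lambda}\bigg|_{\lambda=\lambda(t)}
\]
is odd and bounded on $\mathbb{R}$, and $f(\jj t_0)=\Delta/(\nu(1-\gamma))$ is real with modulus at least $1$. Lemma~\ref{odd} applies with the Blaschke product whose zeros are $t_1,\ldots,t_r$ and $\jj$. The last zero adds $\ln\frac{1+t_0}{1-t_0}$ to $G(\nu)$.

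For $t>0$ we have $f=b\psi/\xi$, where $b=t/\sqrt{(1+t^2)(\gamma+t^2)}\in[0,1]$. Moreover
\[
\bE(1-b)^2\le\bE\Big[\frac{\gamma}{\gamma+t^2}+\frac{t^2}{1+t^2}\Big]
=\frac{\sqrt\gamma}{\sqrt\gamma+t_0}+\frac{t_0}{1+t_0}.
\]
Let $\delta=\Lambda^{-2}$ and $I=\{\nu:\sqrt\gamma/\delta\le|\nu|\le\delta\}$. On $I$, both the last expression and the contribution of the zero at $\jj$ are at most $c\delta$. Writing $f-1=b(\psi/\xi-1)+(b-1)$, we obtain for almost every $\nu\in I$
\begin{equation}\label{point}
\sqrt{h(G(\nu)+c\delta)}\le\sqrt{e(\nu)}+c\sqrt\delta .
\end{equation}

{\it Step 4: averaging over frequency.} From the definition of $\Delta$,
\[
\Lambda=\ln(1/\gamma)+O(1),\qquad\Lambda'\triangleq\int_I\frac{d\nu}{\Delta}=\Lambda-O(\ln\Lambda).
\]
Both are asymptotic to $\ln\kappa$. Equip $I$ with the probability measure $d\nu/(\Lambda'\Delta)$. By Lemma~\ref{bode}, the mean of $G+c\delta$ is at most
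\[
\bar G=\frac{\pi^2r}{\Lambda'\sqrt{1-\gamma}}+c\delta=(1+o(1))\frac\chi2 ,
\]
uniformly in $r\ge1$. The function $h$ is convex and decreasing. Jensen's and Minkowski's inequalities, with (\ref{avg}) and (\ref{point}), give
\[
\sqrt{h(\bar G)}\le\sqrt{2(\rho'-1)\Lambda/\Lambda'}+c\sqrt\delta .
\]
Squaring yields $\coth2\bar G\le(1+o(1))\rho$, and (\ref{cothscale}) completes the proof.
\end{IEEEproof}

\section{Reduced-Order Consensus Controller Design}\label{s4}

\subsection{General Approach}

We first treat the integrator $A=0$, $B=C=1$, for which $P(\lambda)=\xi$. Put $\ell=\frac12\ln\kappa$, so that $\ln\xi\in[-\ell,0]$ and $\chi=\pi^2r/\ell$.

Suppose that a mode with $x_0=1$ is stabilized by $u=-\tK(s)x$, where $\re\tK(\jj\nu)>0$ for $\nu\ne0$. The state has transform $X=1/(s+\tK)$. Since $\int xu\,dt=-1/2$, the measure
\[
dm=\tfrac1\pi\re X(\jj\nu)\,d\nu=\tfrac1\pi|X|^2\re\tK\,d\nu
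\]
has total mass one. With $\Pi=(\xi-\tK)/(\xi+\tK)$,
\begin{align}
\frac{J_\lambda}{\xi}&=\int\frac{\xi^2+|\tK|^2}{2\pi\xi}|X|^2d\nu
=\int\frac{\xi^2+|\tK|^2}{2\xi\re\tK}\,dm\nonumber\\
&=\int\coth\big(\ln(1/|\Pi|)\big)\,dm. \label{match}
\end{align}
These three integrals agree on every set of frequencies. One may regard $\Pi$ as the reflection coefficient between the controller and the optimal gain $\xi$.

Both designs use a lead filter. For a nonzero, piecewise continuous, compactly supported profile $\theta:\mathbb{R}\to[0,1]$, define
\begin{equation}\label{lead}
\ln k(s)=\int\frac{s\,\theta(a)}{s+e^a}\,da,\qquad\Gamma(s)=\frac{k(s)}{s}.
\end{equation}
On the imaginary axis,
\begin{equation}\label{phase}
\ln k(\jj e^v)=\int\frac{\theta(a)\,da}{1+e^{2(a-v)}}+\jj\int\frac{\theta(a)\,da}{2\cosh(a-v)} .
\end{equation}
For $\re s\ge0$ we have $0\le\ln|k(s)|\le\int\theta$. If $0<\arg s\le\pi/2$, then $0<\arg k(s)<\arg s$, because the imaginary part of $s/(s+e^a)$ is positive with integral $\arg s$. Hence $\re\Gamma(s)>0$ for $\re s\ge0$, $s\ne0$.

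If $\theta$ is the indicator of finitely many intervals $[a',a'']$, then $k$ is the product of the rational factors $(1+se^{-a'})/(1+se^{-a''})$. For a general $\theta$, cut its support into short intervals. On each of them, replace $\theta$ by the indicator of a subinterval with the same integral. This changes $\ln k$ by an arbitrarily small amount, uniformly in $\re s\ge0$, since the derivative of the kernel in $a$ has modulus at most $1$. We make this replacement after fixing $\kappa$ and $r$, finely enough to retain the estimates below. All controllers are therefore finite dimensional.

\subsection{Design for a Fixed Order}

\begin{thm}\label{fixed}
Fix $r\ge1$ and $\varepsilon>0$. For all large $\kappa$, the integrator has a relative protocol of order $r$ with $\bA(\lambda)$ Hurwitz for all $\lambda>0$ and $\rho(\lambda)\le(1+\varepsilon)/\chi$ on $[1/\kappa,1]$. Moreover, for each fixed $\lambda_0>0$, $\rho(\lambda)=O(\sqrt\ell)$ uniformly on $[\lambda_0,1]$.
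\end{thm}

\begin{IEEEproof}
Fix a small $\delta>0$. In this proof the constants may depend on $\delta$ and $r$. Let $\vartheta(a)$ be affine with $\vartheta(-\ell)=2\delta$ and $\vartheta(0)=\pi/2-2\delta$, so that $\vartheta'=(\pi/2-4\delta)/\ell$. Let $\theta$ equal
\[
\frac{d}{da}\ln\tan^2\vartheta(a)=\frac{4\vartheta'}{\sin2\vartheta(a)}
\]
where $\delta\le\vartheta(a)\le\pi/2-\delta$, and zero elsewhere. Then add $\ell^{-1/2}$ to $\theta$ on $[0,1]$. Put $k_0=\tan^2\delta$.

The modulus of $k$ is bounded above and below independently of $\ell$. Write $\vartheta=\vartheta(\ln\xi)$. By (\ref{phase}), uniformly for $\ln\xi\in[-\ell,0]$ and $\ln(|\nu|/\xi)$ in a bounded set,
\begin{equation}\label{local}
\begin{aligned}
k_0k(\jj\nu)&=\tan^2\vartheta+o(1),\\
|\arg k(\jj\nu)|&\ge(1-o(1))\,2\pi\vartheta'/\sin2\vartheta .
\end{aligned}
\end{equation}

We omit the agent index and use superscripts $h=1,\ldots,r$ for the signals. The protocol is
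\begin{gather*}
u^h=-e^{2h\delta}k_0\Gamma(s)\zeta^h,\qquad u=\tfrac1r\textstyle\sum_hu^h,\\
y^h=x+p^h,\qquad\dot p^h=u^h-u,
\end{gather*}
with $(p^h)$ confined to the subspace $\sum_hp^h=0$. Then $\dot y^h=u^h$, $y^h(0)=x_0$ and $x=\frac1r\sum_hy^h$. Each mode thus consists of $r$ decoupled integrator loops with gains $\tK_h=\lambda e^{2h\delta}k_0\Gamma$. These are stable for all $\lambda>0$, since $\re\Gamma>0$ and $k(0)\ne0$.

The frequency windows
\[
I_h=\Big\{\nu:\Big|\ln\frac{|\nu|}{\xi\tan\vartheta}-h\delta\Big|<\frac\delta2\Big\}
\]
are disjoint. Outside $I_h$ we have
\[
|\lambda e^{2h\delta}k_0k(\jj\nu)-\nu^2|\ge c(\lambda+\nu^2).
\]
This follows from the bounds on $|k|$ when $|\ln(|\nu|/\xi)|$ is large, and from (\ref{local}) otherwise. So these frequencies contribute $O(1)$ to (\ref{match}) for loop $h$.

On $I_h$, the number $|\tK_h|/\xi$ is within a factor $e^{(r+1)\delta}$ of $\tan\vartheta$, and $\re\tK_h=|\tK_h|\sin|\arg k|$. Consequently
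\begin{equation}\label{window}
\frac{\xi^2+|\tK_h|^2}{2\xi\re\tK_h}\le\frac{e^{(r+1)\delta}}{\sin2\vartheta\,\sin|\arg k|}
\le\frac{e^{(r+1)\delta}+o(1)}{\pi^2-8\pi\delta}\,\ell .
\end{equation}
This bounds the contribution of $I_h$, since $m$ has mass one.

The response $(\xi x,u)$ is the mean of the $r$ loop responses. Their restrictions to the respective windows are orthogonal. Therefore
\[
\sqrt{\rho(\lambda)}\le\left(\frac{e^{(r+1)\delta}+o(1)}{\pi^2-8\pi\delta}\,\frac\ell r\right)^{1/2}+O(1).
\]
A small $\delta$ gives the first bound. For $\lambda\ge\lambda_0$, the term added on $[0,1]$ makes $|\arg k|$ at least a constant times $\ell^{-1/2}$ on the windows. Then (\ref{window}) gives the second bound.
\end{IEEEproof}

\subsection{Design for a Growing Order}

\begin{thm}\label{growing}
Fix $\varepsilon>0$ and $\chi_0<\infty$. For all sufficiently large $r$ and all $\kappa$ with $\chi\le\chi_0$, the integrator has a relative protocol of order $r$ with $\bA(\lambda)$ Hurwitz for all $\lambda>0$ and $\rho(\lambda)\le(1+\varepsilon)\coth\chi$ on $[1/\kappa,1]$.
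\end{thm}

\begin{IEEEproof}
{\it Construction.} Fix a small $\delta>0$ and then a large $T$. Implied constants may depend on $\chi_0$, and $o(1)$ refers to $r\to\infty$. Put $S=(2r-2)\delta-2T$, which is positive for large $r$. The nodes
\[
a_h=-T+(h-1)\delta,\qquad h=1,\ldots,2r-1,
\]
run from $-T$ to $S+T$. Let $\theta$ be zero outside $[-\ell-S-3T,\,S+3T]$, and on this interval let it equal
\[
\theta_0=\frac{S}{\ell+2S+6T}=(1+O(\delta)+o(1))\frac{2\delta\chi}{\pi^2}.
\]
Then $0\le\ln|k|\le S$. With $V(t)=\prod_h(e^{a_h}+t)$ and $t=\xi\Gamma(s)$, define
\begin{equation}\label{newman}
\tK=\xi\,\frac{V(t)-V(-t)}{V(t)+V(-t)},\quad\text{so that}\quad\Pi=\frac{V(-t)}{V(t)} .
\end{equation}

{\it Realization and stability.} The argument of $V$ increases from $0$ to $(2r-1)\pi/2$ along the positive imaginary axis. Hence
\[
V(t)+V(-t)=2V(0)\textstyle\prod_{h=1}^{r-1}(1+\beta_ht^2)
\]
with distinct $\beta_h>0$. With $\beta_0=0$, partial fractions give real constants $c_h$ such that
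\[
\tK=\sum_{h=0}^{r-1}\frac{c_h\lambda\Gamma}{1+\beta_h\lambda\Gamma^2}.
\]
This gain is realized by the relative protocol
\[
u^h=\Gamma\zeta^h,\quad y^h=x-\beta_h\Gamma u^h,\quad u=-\textstyle\sum_{h=0}^{r-1}c_hu^h .
\]
It has order $r$ and uses $2r-1$ minimal realizations of $\Gamma$. If $D(s)$ is the denominator of $\Gamma$, the closed-loop characteristic polynomial is a constant multiple of
\[
D^{2r-1}\big[(s+\xi)V(t)+(s-\xi)V(-t)\big].
\]
For $\re s\ge0$, $s\ne0$, this is nonzero because $|V(-t)|<|V(t)|$. At $s=0$ it is nonzero because $2r-1$ is odd and $D\Gamma$ does not vanish there.

{\it Cost.} For $s=\jj\nu$ we have $\ln|t|=\ln(\xi/|\nu|)+\ln|k|$ and
\begin{equation}\label{loss}
\ln\frac1{|\Pi|}=\sum_h\artanh\frac{\sin|\arg k|}{\cosh(\ln|t|-a_h)} .
\end{equation}
The numbers $e^{a_h}$ form a geometric progression, and there is an odd number of them. So there is $T_0$, depending only on $\delta$, such that $\re\Pi\ge0$ for $\ln|t|<-T-T_0$ and $\re\Pi\le0$ for $\ln|t|>S+T+T_0$. Take $T\ge\max(T_0,2)$. We split (\ref{match}) into three parts.

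(a) Suppose that $\ln|t|\notin[-T-T_0,S+T+T_0]$. Then either $|\tK|\le\xi$ and $|\nu|\ge e^T\xi$, or $|\tK|\ge\xi$ and $|\nu|\le e^{-T}\xi$. In the first case $|X|\le2/|\nu|$, and in the second $|X|\le2/|\tK|$. These frequencies contribute $O(e^{-T})$.

At all other frequencies, $\ln|\nu|\in[-\ell-S-2T,S+2T]$. There (\ref{phase}) gives $|\arg k|=\theta_0(\pi/2+O(e^{-T}))$.

(b) Suppose that $|\ln(|\nu|/\xi)|\le T/2$. Then $\ln|t|\in[-T/2,S+T/2]$. Use $\artanh x\ge x$ in (\ref{loss}), and compare the sum with $\delta^{-1}\int da/\cosh a=\pi/\delta$. This gives
\[
\ln(1/|\Pi|)\ge\big(1-O(\delta+e^{-T/2})-o(1)\big)\chi .
\]

(c) At the remaining frequencies, some node is within $T_0+\delta$ of $\ln|t|$. So $\ln(1/|\Pi|)\ge c_\delta\chi$, where $c_\delta\in(0,1]$ does not depend on $T$. It remains to bound the mass of these frequencies. For real $s>0$, Poisson's formula gives
\[
\frac{s}{s+\tK(s)}=\int\frac{s^2}{s^2+\nu^2}\,dm(\nu).
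\]
At $s=\xi e^{\pm T/2}$, the number $\ln t$ is real and within $\delta/2$ of a node. Hence $|\Pi|\le1/3$ and $\xi/2\le\tK\le2\xi$. It follows that each of the sets $\{|\nu|\le\xi e^{-T/2}\}$ and $\{|\nu|\ge\xi e^{T/2}\}$ has mass at most $4e^{-T/2}$.

Adding the three parts and using (\ref{cothscale}), we obtain
\[
\rho(\lambda)\le\big(1+O(\delta+c_\delta^{-1}e^{-T/2})+o(1)\big)\coth\chi .
\]
Choosing $\delta$, then $T$, and then $r$ completes the proof.
\end{IEEEproof}

\subsection{General Linear Agents}

The next lemma lets all imaginary poles of an agent share the same $r$ signals.

\begin{lem}\label{transfer}
Assume A1 and A2, and fix $\varepsilon>0$. Let a relative integrator protocol of order $r$ be stable for all $\lambda>0$, with ratio $\rho^0(\lambda)$. Then (\ref{agent}) has a relative protocol of order $r$, stable for all $\lambda>0$, with
\begin{equation}\label{tr}
\rho(\lambda)\le(1+\varepsilon+c\lambda^{1/4})\rho^0(\lambda),\qquad0<\lambda\le1,
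\end{equation}
where $c$ depends only on $\varepsilon$ and $(A,B,C)$.
\end{lem}

\begin{IEEEproof}
Choose a stable real rational vector $\beta(s)$ with $\beta(\jj\omega_l)=b_l$ and $\|\beta\|_\infty^2\le1+\varepsilon$. One can take $\beta=\sum_l\delta\tilde b_l/(s-\jj\omega_l+\delta)$ with small $\delta$. Indeed, the interpolation matrix tends to the identity as $\delta\to0$, and at each frequency all terms but at most one are $O(\delta)$.

Introduce a scalar input $\tilde u$, and set
\[
u=\beta(s)\tilde u,\quad\alpha_l=w_l^*x+F_l(s)\tilde u,\quad F_l=\frac{1-b_l^*\beta(s)}{s-\jj\omega_l}.
\]
The filters $F_l$ are stable and strictly proper. We have $\dot\alpha_l=\jj\omega_l\alpha_l+\tilde u$ and $\alpha_l(0)=w_l^*x_0$. Put $\tilde x=\sum_l\sigma_l\alpha_l$.

Let $\bA^0(\lambda)$ be the closed-loop matrix of the integrator protocol. Replace each of its integrators by $\sum_l\sigma_l/(s-\jj\omega_l)$, with $(\tilde u,\tilde x)$ in the role of the plant. The result is
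\begin{equation}\label{react}
\dot Z_l=\jj\omega_lZ_l+\bA^0(\lambda)Z,\qquad Z=\textstyle\sum_l\sigma_lZ_l .
\end{equation}
The first component of $Z_l$ is $\alpha_l$, and the others are controller states starting at zero. The exchanged signals are the former $r$ linear functions, now applied to $Z$. By conjugate symmetry this is a real relative protocol of order $r$.

For every real symmetric $Y$,
\begin{equation}\label{lyap}
\tfrac{d}{dt}\textstyle\sum_l\sigma_lZ_l^*YZ_l=Z^T\big((\bA^0)^TY+Y\bA^0\big)Z .
\end{equation}
Take $Y$ to be a strict Lyapunov matrix of $\bA^0$. Since the $\omega_l$ are distinct, $Z\equiv0$ forces all $Z_l=0$. So (\ref{react}) is asymptotically stable by LaSalle's principle. Nonzero initial states of $\beta$ and $F_l$ only add decaying inputs to (\ref{react}). Hence $\tilde u$, the filter states, all $w_l^*x$ and the stable part of $x$ decay. This proves stability.

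Identity (\ref{lyap}) also shows that the integral of any quadratic form in $Z$ equals its value for the integrator protocol started at $1$, multiplied by $e_0\triangleq x_0^TP_0x_0$. In particular,
\[
\lambda\|\tilde x\|^2+\|\tilde u\|^2=\rho^0\xi e_0,\quad\|\tilde u+\xi\tilde x\|^2=(\rho^0-1)\xi e_0 .
\]
The $\alpha_l$ are observable from $\tilde x$, so $\|x\|\le c(\|\tilde x\|+\|\tilde u\|+|x_0|)$. This gives the rough bound $J_\lambda\le c\rho^0x_0^TM_\lambda x_0$. Next,
\begin{multline*}
u+\xi B^TP_0x=\beta(\tilde u+\xi\tilde x)\\
+\xi\textstyle\sum_l\sigma_l\big[(b_l-\beta)\alpha_l-b_lF_l\tilde u\big].
\end{multline*}
Since $(b_l-\beta)/(s-\jj\omega_l)$ is stable and strictly proper, the sum has norm at most $c(\sqrt{e_0}+\|\tilde u\|)$. Thus
\[
\|u+\xi B^TP_0x\|^2\le\big[(1+\varepsilon)(\rho^0-1)+c\sqrt\xi\rho^0\big]\xi e_0 .
\]
Insert this and the rough bound into Lemma~\ref{slow}(i). Then $\xi e_0\le x_0^TM_\lambda x_0$ and Lemma~\ref{slow}(ii) give (\ref{tr}).
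\end{IEEEproof}

A bounded number of further signals removes the term $c\lambda^{1/4}$.

\begin{lem}\label{blend}
Assume A1 and A2, and fix $\varepsilon,c>0$. There is $r_0$, independent of $\kappa$, $r$ and $\bar\rho\ge1$, with the following property. Suppose that an admissible relative protocol of order $r$ has $\rho(\lambda)\le(1+\varepsilon+c\lambda^{1/4})\bar\rho$ on $[1/\kappa,1]$. Then some admissible relative protocol of order $r+r_0$ has $\rho(\lambda)\le(1+4\varepsilon)\bar\rho$ there.
\end{lem}

\begin{IEEEproof}
Choose $\lambda_0\in(0,1)$ with $c\lambda_0^{1/4}\le\varepsilon$. Take a finite continuous partition of unity $(\phi_h)_{h\ge0}$ on $[0,1]$ with $\phi_0$ supported in $[0,\lambda_0]$. For $h\ge1$, let $\phi_h$ be supported within a factor $1+\varepsilon$ of a point $\lambda_h\in(0,1]$. Approximating $\phi_h/\lambda$ uniformly gives polynomials $\pi_h$ with $|\pi_h-\phi_h|\le\delta\lambda$ for $h\ge1$. Put $\pi_0=1-\sum_{h\ge1}\pi_h$.

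Omitting Kronecker products, define for $h\ge1$
\begin{gather*}
x^h=\pi_h(L)x+p^h,\qquad u^h=-B^TP(\lambda_h)x^h,\\
\dot p^h=Ap^h+B\big(u^h-\pi_h(L)u\big).
\end{gather*}
Let $u^0$ be the output of the given protocol applied to $x^0=x-\sum_{h\ge1}x^h$, and set $u=\sum_{h\ge0}u^h$. In each mode, $\dot x^h=Ax^h+Bu^h$ and $x^h(0)=\pi_h(\lambda)x_0$ for all $h\ge0$. These loops are decoupled and stable.

For $h\ge1$, comparing the indices $J_\lambda$ and $J_{\lambda_h}$ shows that loop $h$ has ratio at most $\max(\lambda/\lambda_h,\lambda_h/\lambda)$. The triangle inequality for $\sqrt{J_\lambda}$ now gives
\[
\sqrt{\rho(\lambda)}\le\big(\sqrt{1+2\varepsilon}+O(\delta)\big)\sqrt{\bar\rho}.
\]
The implied constant is independent of $\kappa$, $r$ and $\bar\rho$. Fix $\delta$ so that $\rho(\lambda)\le(1+3\varepsilon)\bar\rho$.

If the $\pi_h$ have degree at most $d_0$, the additional signals are $L^ix$ and $L^iu$ for $0\le i<d_0$. So $r_0=d_0(n+m)$. Since $\pi_h(0)=0$ for $h\ge1$, the state $x$ enters the controller only through received signals. List the $L^ix$ first, then the original signals, and then the $L^iu$. The transmitted vector has the form $Hx+H_cp+\Theta\zeta$, with $\Theta$ strictly lower triangular.

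To obtain the form (\ref{protocol}), replace $\Theta\zeta$ by $\Theta f$, where $\tau\dot f=\zeta-f$. This is a linear singular perturbation with Hurwitz fast matrix $A_f=\lambda\Theta-I$. Its slow matrix $A_s$ is the closed-loop matrix just constructed. The standard decoupling transformation \cite[Ch.~2]{Kokotovic} converges as $\tau\to0$ and gives the blocks $A_s+O(\tau)$ and $(A_f+O(\tau))/\tau$, uniformly on the compact interval $[1/\kappa,1]$. Thus stability is retained, the slow part converges in $L_2$ to the previous response, and the fast part has norm $O(\sqrt\tau)$. A small $\tau$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{lower}, it suffices to show that $\limsup\rho_r^\star(\kappa)/\coth\chi\le1$ along every sequence $(\kappa,r)$ with $\kappa\to\infty$. Passing to a subsequence leaves three cases. Let $\varepsilon>0$ be arbitrary.

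If $r$ is constant, apply Lemma~\ref{transfer} to the design of Theorem~\ref{fixed}, and choose $\lambda_0$ with $c\lambda_0^{1/4}\le\varepsilon$. For $\lambda\le\lambda_0$ the ratio is at most $(1+2\varepsilon)(1+\varepsilon)/\chi$. For $\lambda\ge\lambda_0$ it is $O(\sqrt\ell)=o(1/\chi)$. Since $1/\chi\le\coth\chi$, the claim follows.

If $r\to\infty$ and $\chi$ is bounded, use Theorem~\ref{growing} with order $r-r_0$, followed by Lemmas~\ref{transfer} and~\ref{blend}. By (\ref{cothscale}), replacing $r$ by $r-r_0$ costs a factor $1+o(1)$.

If $\chi\to\infty$, use only $\lfloor\chi_0\ell/\pi^2\rfloor$ signals. The previous case gives $\limsup\rho_r^\star(\kappa)\le\coth\chi_0$, and $\chi_0$ is arbitrary.
\end{IEEEproof}

\begin{rem}
For a fixed order, Lemma~\ref{blend} is not used, and the controller is stable for every $\lambda>0$. It therefore gives consensus on every connected undirected graph and at every positive coupling strength. The value of $\kappa$ is needed only to tune the cost.
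\end{rem}

\subsection{Illustrative Example}

For integrators, the static law $u=-\mu Lx$ has $\rho(\lambda)=\frac12(\mu\xi+1/(\mu\xi))$. Its best worst-case ratio on $\mathbb{G}_\kappa$ is $\frac12(\kappa^{1/4}+\kappa^{-1/4})$. The first-order controller of Theorem~\ref{fixed} uses the same relative measurement, passed through an integrator and a lead filter. It lowers the ratio to at most $(1+\varepsilon)\ln\kappa/(2\pi^2)$ for large $\kappa$.

Next, consider the rolls of the paper converting machine in \cite{Nguyen}, with
\[
A=\begin{bmatrix}0&1&0\\0&-0.01&0.2\\0&0&-125\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\20\end{bmatrix},\quad C=\begin{bmatrix}1&0&0\end{bmatrix}.
\]
Assumptions A1 and A2 hold, so the rolls obey the same law as integrators. For the targets $\rho=2$, $1.1$ and $1.01$, the least order divided by $\ln\kappa$ tends to approximately $0.028$, $0.077$ and $0.134$. These numbers are limits as $\kappa\to\infty$, and are not guarantees at a particular $\kappa$.

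\section{Conclusion}\label{s5}

For agents satisfying A1 and A2, the trade-off between the order of a linear time-invariant consensus protocol and its LQ suboptimality is asymptotically $\coth(2\pi^2r/\ln\kappa)$. The lower bound holds however many internal states the controllers have, and it is matched using relative information alone. The result concerns one protocol for the whole class $\mathbb{G}_\kappa$. It does not cover controllers tuned to a single known graph, time-varying or nonlinear protocols, or directed graphs. The exact value at finite $\kappa$, and the corresponding laws for repeated imaginary poles and unstable agents, are left open.

\end{document}
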